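# How hard is graph isomorphism for networks that pool and randomize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Loukas showed that a message-passing neural network (MPNN) needs communication capacity $\Omega(n^2)$ to classify connected $n$-node graphs up to isomorphism, and $\Omega(n)$ to classify trees. His theorem concerns deterministic networks in which individual nodes name the class. This paper proves the same bounds for all *convex* readouts, which include sum, max and attention pooling, and sum pooling followed by a linear classifier. It then determines the effect of randomness. With $K$ random seeds and error probability $\varepsilon$, the optimal capacity for connected graphs, without a global state, is
$$\tilde\Theta\Big(n+\frac{n^2}{1+\varepsilon K}\Big).$$
In particular, $O(\log n)$ random bits lower the capacity of a sum-readout network from $\Theta(n^2)$ to $O(n\log^4 n)$. The construction gives a near-linear-round distributed algorithm that canonically labels every connected graph. For the voting readouts of the original theorem randomness does not help, and insufficient capacity forces exponentially small accuracy.

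## 1 Introduction

The expressive power of a graph neural network is commonly measured by the graphs it can tell apart. For *anonymous* MPNN the limit is the Weisfeiler-Lehman (WL) test [2, 3]. Networks whose nodes carry identifiers or random features are universal at each fixed graph size [4, 5], although restrictions reappear when one model must serve all sizes [6, 7].

Universality leaves open how large the network must be. Loukas [1] addressed this through *communication capacity*, the amount of information that can cross a cut during the forward pass. He proved that computing the isomorphism class takes capacity $\Omega(n^2)$ on connected graphs and $\Omega(n)$ on trees, in the worst case and in expectation.

That theorem assumes a majority-voting or consensus readout, so that some node must learn the class of the entire graph. Networks that pool their node states, including those trained in [1], need no such node. The hard instances of [1] consist of two halves joined by a bridge. If each half outputs an indicator vector of its own rooted class, a sum readout identifies the graph, and nothing about either half crosses the bridge.

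Other quantitative results concern neighboring problems. Aamand et al. [8] simulate the WL test with short randomized messages. Cui et al. [9] separate deterministic from randomized simulation of one WL step and bound the randomness required. In the CONGEST model, Levi and Medina [10] decide whether the network is isomorphic to a reference graph *given in full to one node*. They use $O(n)$ randomized rounds and show that $\tilde\Omega(n^2)$ deterministic rounds are necessary. Their test does not produce a representation of the class of an unknown graph. Rybicki et al. [11] compute canonical labels with short messages, but on random graphs. To my knowledge, neither a quadratic lower bound for pooling readouts nor a subquadratic canonization procedure for arbitrary graphs was known.

### 1.1 Pooling, randomness, and their consequences for capacity

This paper supplies both.

First, the quadratic and linear bounds are extended to convex readouts, and to arbitrary readouts when the node states are permutation equivariant. They hold even if the network only has to test isomorphism. The proof glues subgraphs with equal transcripts, as Göös and Suomela [12] do for local proofs of symmetry. The new point is that four glued subgraphs force a linear relation between the pooled states of non-isomorphic graphs.

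Second, the lower bound weakens as the network is given more random seeds, as it does for two-party equality [13]. A construction matches it throughout, up to logarithmic factors. This is the main technical contribution. It splits any graph canonically into pieces that are connected well enough to learn their own edges, and it summarizes each piece in a near-linear number of bits.

Third, the theorem of [1] is strengthened in its own setting to a strong converse for randomized networks.

## 2 Communication and readout in message-passing networks

Graphs are simple and have node set $\mathcal V=\{1,\dots,n\}$, where $n$ is large and known to the network. The isomorphism class of $G$ is $f_{\rm isom}(G)$. Logarithms are binary, and $\tilde\Theta$ hides powers of $\log n$. Information is counted in bits; another fixed alphabet changes only constants.

### 2.1 Message-passing neural networks

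Node $i$ starts from its identifier, $x_i^{(0)}=i$. In layer $\ell=1,\dots,d$ it computes
$$x_i^{(\ell)}=\mathrm{Update}_\ell\Big(x_i^{(\ell-1)},\ \{\!\{\mathrm{Message}_\ell(x_j^{(\ell-1)}): j\text{ adjacent to }i\}\!\},\ z^{(\ell)}\Big).$$
Messages have $m_\ell\ge1$ bits. The local functions and the width are unrestricted.

**Global state.** The optional state $z^{(\ell)}$ has $\gamma_\ell\ge0$ bits. Each node derives a $\gamma_\ell$-bit contribution from its own state, and these are combined by a commutative and associative operation on $\{0,1\}^{\gamma_\ell}$.

**Adaptivity.** The sizes $m_\ell,\gamma_\ell$ and the decision to stop may depend on earlier global states.

These two conventions make the model of [1] specific. They exclude an outside observer who reads the whole graph and hands the nodes a canonical labeling. The result on voting below does not need them.

**Randomness.** A network with $K$ seeds draws $\sigma$ uniformly from $K$ values. All its functions and sizes may depend on $\sigma$, and its output is $g_\sigma(G)$. Deterministic networks have $K=1$.

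### 2.2 Communication capacity

**Definition 2.1.** The capacity used in a run is $c_g(G,\sigma)=\sum_{\ell=1}^d(m_\ell+\gamma_\ell)$. Its maximum over inputs and seeds is $c_g$.

Up to a factor of two, this is the capacity bound of [1] for a cut of one edge. The lower bounds below remain valid if a message may depend on the receiver's identifier. They also remain valid if $m_\ell$ is replaced by the sender's width whenever that is smaller, since the proofs can record the state in place of the message.

### 2.3 Tasks and readouts

A network *computes $f_{\rm isom}$ with error $\varepsilon$* if, on each input $G$, it outputs a fixed injective encoding of $f_{\rm isom}(G)$ with probability at least $1-\varepsilon$. It *tests isomorphism with error $\varepsilon$* if, for each pair of inputs,
$$\Pr_\sigma\big[\,g_\sigma(G)=g_\sigma(G')\iff G\cong G'\,\big]\ge1-\varepsilon .$$
Computing with error $\varepsilon$ implies testing with error $2\varepsilon$.

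Let $P_\sigma(G)$ be the empirical distribution of the $n$ final node states.

**Definition 2.2.** A readout is *convex* if $g_\sigma(G)=\rho_\sigma(P_\sigma(G))$, where $\rho_\sigma$ is a function on finitely supported distributions and every fiber $\rho_\sigma^{-1}(y)$ is convex.

This is the consistency axiom of voting theory [14]: two electorates with the same outcome keep that outcome when merged. For any vector-valued map $\phi$ on states, the following readouts are convex:

- the mean $\mathrm E_P[\phi]$, the sum $n\,\mathrm E_P[\phi]$, and attention pooling $\mathrm E_P[a\phi]/\mathrm E_P[a]$ with positive weights $a$;
- any of these followed by affine class scores and an argmax with fixed tie-breaking, since the fibers are intersections of half-spaces (plurality voting is a special case);
- the coordinatewise maximum or minimum of $\phi$;
- concatenations of convex readouts;
- the identity $\rho(P)=P$.

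The last example covers *equivariant* networks, for which $P_\sigma(G)$ does not depend on the labeling of $G$. Whatever readout such a network uses, replacing it by the identity does not increase the testing error.

Without equivariance, some condition on the readout is necessary. After one layer of $\lceil\log n\rceil$-bit messages, the node states jointly contain the adjacency matrix, and an unrestricted readout can do the rest.

Finally, given a decoder $r_\sigma$, node $i$ *votes* for the class $r_\sigma(x_i^{(d)})$. Both readouts of [1] require at least one correct vote.

## 3 Tight bounds for determining the isomorphism class

The hard distributions of [1] join two independent $n/2$-node graphs by one edge. In $\mathbb B_{n/2,p}$ the halves are Erdős–Rényi graphs with edge probability $p$. In $\mathbb T_{n/2}$ they are uniformly random trees, either labeled or up to isomorphism.

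**Theorem 3.1.** *Let $0\le\varepsilon\le1/4$, $K\ge1$ and $t=1+\lfloor\varepsilon K\rfloor$.*

1. *Suppose that an MPNN with $K$ seeds and a convex readout tests isomorphism with error $\varepsilon$. Then $c_g=\Omega(n^2/t)$ if the inputs are all connected graphs, and $c_g=\Omega(n/t)$ if they are all trees. Both bounds hold for the expected capacity under explicit distributions. Without a global state, also $c_g=\Omega(n)$ in both cases.*

2. *For $K\le n^{O(1)}$, some MPNN with $K$ seeds, a sum readout and no global state computes $f_{\rm isom}$ on all connected graphs with error $\varepsilon$, and has*
$$c_g=O\Big(n\log^4n+\frac{n^2\log^6n}{t}\Big).$$

3. *For each fixed $p\in(0,1)$ there is $\delta>0$ such that every MPNN, with any number of seeds, satisfies*
$$\Pr_{G\sim\mathbb B_{n/2,p},\ \sigma}\big[c_g(G,\sigma)\le\delta n^2\text{ and some node votes for }f_{\rm isom}(G)\big]\le2^{-\delta n^2}.$$
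*The same holds for $\mathbb T_{n/2}$ with $n$ in place of $n^2$.*

Part 3 contains the worst-case and expected bounds of [1]. Part 1 with $K=1$ gives bounds of the same order for pooling networks. The quadratic order is then exact, since flooding the $n$ adjacency rows costs $O(n^2)$ (Lemma B.1). For $\varepsilon\le1/8$ and polynomial $K$, parts 1 and 2 give the trade-off stated in the abstract.

**Canonical labeling and isomorphism testing.** A labeling rule $G\mapsto\pi_G$ is *canonical* if the relabeled graph $\pi_GG$ depends only on the class of $G$. In the broadcast CONGEST model, each node sends one $O(\log n)$-bit message per round to all its neighbors.

**Corollary 3.1.** *There is a fixed canonical labeling rule with the following property. For every constant $a\ge1$, all nodes of any connected graph $G$ can learn $\pi_G$ and $\mathrm{Aut}(G)$ in $O(n\log^3n)$ broadcast CONGEST rounds, using $O(\log n)$ random bits and failing with probability at most $n^{-a}$. Within the same bounds they can agree on an $O(\log n)$-bit value that tests isomorphism with error $3n^{-a}$.*

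Testing and classification are equivalent for deterministic networks [1]. Corollary 3.1 and part 3 show that for randomized consensus networks they differ by a factor of $n/\log^{O(1)}n$.

The remainder of the section proves these results. The proofs of the lemmas are in Appendix A.

### 3.1 Lower bounds

#### 3.1.1 Convex readouts

Put $v=\lfloor(n-2)/4\rfloor$. Let $\mathcal F$ be a family of pairwise non-isomorphic rooted connected graphs on $\{1,\dots,v\}$, each with root 1. For $X_1,\dots,X_4\in\mathcal F$, build $J(X_1X_2X_3X_4)$ as follows. Place $X_i$ on the $i$-th group of $v$ identifiers, and place a fixed path on the remaining two to five nodes. Join the roots of $X_1,X_2$ to one end of the path, and those of $X_3,X_4$ to the other.

The *transcript* $\tau_\sigma(X)$ describes the run on $J(XXXX)$. For each layer it lists the eight messages on the four joining edges, and the combined contribution of each of the five parts to the global state. Its length is at most $8c_g(J(XXXX),\sigma)$.

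**Lemma 3.1.** *Let the readout be convex, and let $X\ne Y$ in $\mathcal F$ satisfy $\tau_\sigma(X)=\tau_\sigma(Y)$. Then seed $\sigma$ fails the isomorphism test on one of the pairs*
$$\big(J(XXYY),J(YYXX)\big),\quad\big(J(XYXY),J(YXYX)\big),\quad\big(J(XXYY),J(XYXY)\big).$$

*Proof of Theorem 3.1, part 1.* At most $\lfloor\varepsilon K\rfloor$ seeds fail on any one pair. Take any $b=3\lfloor\varepsilon K\rfloor+1\le K$ seeds. By Lemma 3.1, the concatenation of their transcripts determines $X$.

For each seed the transcripts form a prefix-free set, because the part already read determines whether another layer follows and how long it is. The concatenation is therefore a prefix code for $\mathcal F$, and its average length is at least $\log|\mathcal F|$. Averaging over the choice of the $b$ seeds gives, for uniform $X$ and $\sigma$,
$$\mathrm E\,c_g(J(XXXX),\sigma)\ \ge\ \frac{\log|\mathcal F|}{8b}\ \ge\ \frac{\log|\mathcal F|}{24t}.$$

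For graphs, let $\mathcal F$ represent all classes in which the root is adjacent to every other node. Then $|\mathcal F|\ge2^{\binom{v-1}2}/(v-1)!$, and the instances have diameter at most 8. For trees, let $\mathcal F$ represent all rooted trees. Every composition of $v-1$ occurs as a sequence of level sizes, so $|\mathcal F|\ge2^{v-2}$.

Without a global state, the depth depends only on the seed. Let $X$ be the path $1,\dots,v$, and obtain $Y$ by reattaching node $v$ to node $v-2$. If $d\le v-3$, the change affects no message on a joining edge, so $\tau_\sigma(X)=\tau_\sigma(Y)$. By Lemma 3.1 this holds for at most three quarters of the seeds. The other seeds use capacity at least $d>v-3$. ∎

#### 3.1.2 Voting readouts

*Proof of Theorem 3.1, part 3.* Let $v=n/2$ and call the halves $G_a,G_b$. Fix $\sigma$ and $G_a$, and consider runs of capacity at most an integer $c$. The final states in $G_a$ are determined by three things:

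- the joining edge, for which there are at most $v^2$ choices;
- the sequence $(m_\ell,\gamma_\ell)_\ell$, for which there are at most $4^c$ choices (mark each of $c$ positions as a first message bit, another message bit, a global bit, or unused);
- the at most $c$ bits received over the joining edge and from the global state.

Hence all votes cast in $G_a$ in such runs lie in a fixed set of at most $v^38^c$ classes.

The class of $G$ leaves at most $\kappa$ candidates for the class of $G_b$. For graphs, $\kappa=2^n$ suffices, since $G_b$ is an induced subgraph. For trees, $\kappa=2$ suffices, since at most one edge splits a tree evenly.

Each class of $G_b$ has probability at most $\theta$. For graphs, take
$$\theta=v!\,\max(p,1-p)^{\binom v2}=2^{-\Omega(n^2)}.$$
For labeled trees take $\theta=v!/v^{v-2}$, and for unlabeled trees take $\theta=v/2^{v-2}$. Both are $2^{-\Omega(n)}$.

By independence of the halves, and the same argument for votes in $G_b$, the probability in question is at most $2v^38^c\kappa\theta$. A small enough $\delta$ gives the claim. Nothing was assumed about how the global state or the layer sizes are produced. ∎

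### 3.2 The upper bound

Let $G$ be connected. Throughout this subsection, messages have $O(\log n)$ bits.

#### 3.2.1 A canonical decomposition

The edges will be grouped by the connectivity of the region that contains them, in the spirit of the edge strengths of Benczúr and Karger [15]. A node sends the same message to all its neighbors, so vertex connectivity is the relevant notion.

A node set $S$ is *$k$-inseparable* in a graph $H$ if, for every set $Z$ of fewer than $k$ nodes, $S\setminus Z$ lies in one component of $H-Z$. A *$k$-block* is a maximal $k$-inseparable set that has at least $2k$ nodes. Apart from the size threshold, this is Mader's notion as studied in [16]. Blocks may overlap, and the paths that connect a block may leave it.

The following procedure places each block it reports inside a *relay set* of comparable size.

> $\mathrm{Split}_k(U)$: for each $k$-block $S$ of $G[U]$, if $|S|>|U|/2$, report $S$ with relay set $U$. Otherwise call $\mathrm{Split}_k(S)$.

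Define *pieces* of orders $k=1,2,4,\dots$ as follows. The only piece of order 1 is $\mathcal V$. The *children* of a piece $S$ of order $k$ are the sets reported by $\mathrm{Split}_{2k}(S)$, and they have order $2k$. The *residual graph* $R(S)$ has node set $S$ and those edges of $G[S]$ whose ends do not lie in a common child of $S$. None of these definitions uses identifiers.

**Lemma 3.2.**

- *(a) There are at most $\log n$ orders, and the pieces of each order have total size at most $2n$. There are at most $2n$ pieces altogether.*
- *(b) If $S$ has order $k$, then $\mathrm{Split}_{2k}(S)$ has $O(\log n)$ recursion depths. At each depth it is called on at most $|S|/(2k)$ sets, of total size at most $2|S|$.*
- *(c) If $S$ has order $k$, every subgraph of $R(S)$ has average degree below $16k$.*
- *(d) The union of the residual graphs is $G$.*

A piece of order $k$ thus has $O(k|S|)$ residual edges, while its connectivity lets it spread about $k$ identifiers per layer. The two factors of $k$ cancel:

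**Lemma 3.3.** *In $O(n\log^3n)$ deterministic layers, all nodes can learn the list of pieces, and all nodes of each piece $S$ can learn $R(S)$.*

#### 3.2.2 A short canonical summary

The residual graphs are too large to send to everyone. They are replaced by labeling cosets, a standard tool in canonization [17].

Let $C(S)$ be the lexicographically least adjacency string of $R(S)$ over all bijections $S\to\{1,\dots,|S|\}$. Let $\Lambda(S)$ be the set of bijections that attain it. Let $\mathrm{rk}(S)$ be the number of distinct strings $C(S')<C(S)$ among pieces with $|S'|=|S|$. The *summary* of $G$ is
$$\Sigma(G)=\{(S,\Lambda(S),\mathrm{rk}(S)): S\text{ is a piece}\}.$$
A permutation $\pi$ of $\mathcal V$ acts on summaries by $(S,\Lambda,r)\mapsto(\pi S,\Lambda\pi^{-1},r)$.

The summary omits the strings $C(S)$, but it keeps exactly the symmetries of $G$:

**Lemma 3.4.** *For every permutation $\pi$, $\Sigma(\pi G)=\pi\Sigma(G)$. Moreover, $\pi\Sigma(G)=\Sigma(G)$ if and only if $\pi\in\mathrm{Aut}(G)$.*

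**Lemma 3.5.** *Let $K\le n^{O(1)}$. After the procedure of Lemma 3.3, another $O(n\log^2n+n^2\log^5n/t)$ layers suffice for all nodes to learn $\Sigma(G)$. On each input, fewer than $t$ seeds fail.*

Randomness is used only to compute the ranks.

### 3.3 Consequences for sum-readout networks

*Proof of Theorem 3.1, part 2.* Run the procedures of Lemmas 3.3 and 3.5, padded to a fixed depth. Multiplying their length by the message size gives the stated capacity. At most $t-1\le\varepsilon K$ seeds fail.

Fix a total order on summaries. Every node computes $\pi_G$, the lexicographically first permutation that minimizes $\pi\Sigma(G)$. This rule is canonical. Indeed, if $G'=\alpha G$, the two minima coincide, so $\pi_{G'}\alpha\Sigma(G)=\pi_G\Sigma(G)$. By Lemma 3.4, $\pi_G^{-1}\pi_{G'}\alpha\in\mathrm{Aut}(G)$, and hence $\pi_{G'}G'=\pi_GG$.

Node $i$ outputs the $n\times n$ matrix with ones at $(\pi_G(i),\pi_G(j))$ for its neighbors $j$, and zeros elsewhere. The sum of these matrices is the adjacency matrix of $\pi_GG$, which encodes $f_{\rm isom}(G)$ injectively. ∎

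*Proof of Corollary 3.1.* Take $K=\lceil n^{a+2}\rceil$ and $\varepsilon=n^{-a}$, so that $t>n^2$. One node can draw the seed and flood it. All nodes then learn $\Sigma(G)$, which gives $\pi_G$ and, by Lemma 3.4, $\mathrm{Aut}(G)$.

For testing, read the canonical adjacency matrix as the coefficients of a polynomial of degree below $n^2$. Work over a field of polynomial size with at least $n^{a+2}$ elements, and include an independent random field element in the seed. Each node floods its row's contribution to the value of the polynomial at that element. With the same seed used on two inputs, each labeling fails with probability at most $n^{-a}$, and distinct polynomials agree with probability at most $n^{-a}$. ∎

## 4 Conclusion

Deterministic networks need quadratic capacity to distinguish connected graphs, whether they vote or use a convex readout. Randomness separates the two cases. Voting remains quadratic because a node must receive the description of a class. Pooling becomes near-linear because the only expensive operation it needs is an equality test between long strings.

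The upper bound concerns communication alone. Its local functions use exhaustive search, and no claim is made that small or trainable networks realize them. The logarithmic factors remain open. So does the possibility of sublinear randomized capacity on graphs of small diameter, since the $\Omega(n)$ term comes from depth.

## Broader Impact

This work is theoretical. It shows that estimates of the communication a graph network needs should account for its readout and its randomness, which can change the answer by nearly a factor of $n$.

## A Deferred proofs

### A.1 Proof of Lemma 3.1

The states on the central path are determined by the transcript, so they agree in the runs on $J(XXXX)$ and $J(YYYY)$.

Consider $J(W_1W_2W_3W_4)$ with each $W_i\in\{X,Y\}$. The claim is that the path has these same states, and that the $i$-th group has the states it has in $J(W_iW_iW_iW_i)$. This holds initially. Suppose that it holds before some layer and that the earlier global states agree. Then the layer sizes and the stopping decision agree. Each part sends the messages and the global contribution recorded in the common transcript. Each part therefore receives what it received in its original run, and the claim holds after the layer.

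In each of the first two pairs of the lemma, every group is occupied once by $X$ and once by $Y$. Hence
$$\tfrac12P_\sigma(J(XXYY))+\tfrac12P_\sigma(J(YYXX))=\tfrac12P_\sigma(J(XYXY))+\tfrac12P_\sigma(J(YXYX)).$$
Each of these two pairs consists of isomorphic graphs. If $\sigma$ is correct on both, convexity puts the displayed distribution in the fiber of $g_\sigma(J(XXYY))$ and in the fiber of $g_\sigma(J(XYXY))$. These two outputs are then equal.

It remains to see that $J(XXYY)\not\cong J(XYXY)$. The joining edges are the only bridges that cut off exactly $v$ nodes. A bridge inside a group has a side with fewer than $v$ nodes, and a path edge has more than $2v$ nodes on each side. An isomorphism must therefore map groups to groups and roots to roots, preserving which groups attach to a common node. This is impossible, since $X$ and $Y$ are non-isomorphic as rooted graphs. ∎

### A.2 Proof of Lemma 3.2

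First, let $\mathcal B$ be a nonempty family of $k$-blocks of a graph $H$, all contained in a set $W$. Then
$$\sum_{B\in\mathcal B}(|B|-k)\le|W|-k.\tag{1}$$
The proof is by induction on $|\mathcal B|$, the case of one block being clear. Take two distinct blocks. By maximality their union is not $k$-inseparable. So there is a set $Z$ with $|Z|<k$ such that their parts outside $Z$ lie in different components of $H-Z$. Let $A$ be one of these two components, and put $W_1=W\cap(A\cup Z)$ and $W_2=W\setminus A$. Every block of $\mathcal B$ lies in exactly one of $W_1,W_2$, and both cases occur. Since $|W_1|+|W_2|\le|W|+k$, adding the two inductive bounds gives (1).

(b) Set sizes at least halve at each recursive call, which bounds the depth. Give each set $W$ arising in $\mathrm{Split}_{2k}(S)$ the weight $|W|-2k\ge0$. By (1), replacing a set by its $2k$-blocks does not increase the total weight. So the sets at any one depth have total weight at most $|S|-2k$, and so do the children of $S$. Below the initial call, each set has at least $4k$ nodes, so its weight is at least $2k$ and at least half its size. This proves (b) at positive depths. At depth zero it follows from $|S|\ge2k$.

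(a) The bound on the children shows inductively that $\sum(|S|-k)\le n$ over the pieces of order $k$. Each of them has at least $2k$ nodes. So there are at most $n/k$ of them, their total size is at most $2n$, and $k\le n/2$.

(c) Mader's theorem [18] states that a graph of average degree at least $4j$ has a $j$-connected subgraph. If (c) failed, $R(S)$ would have a $4k$-connected subgraph, on a set $T$ of more than $4k$ nodes. For every $U\supseteq T$, the set $T$ is $2k$-inseparable in $G[U]$ and so lies in a $2k$-block of $G[U]$. Following the recursion, $T$ lies in a child of $S$. Then $T$ spans no edge of $R(S)$, a contradiction.

(d) Given an edge, take a piece of largest order that contains both its ends. The edge is residual in that piece. ∎

### A.3 Proof of Lemma 3.3

In the first layer, nodes learn their neighbors' identifiers. Call information *public* if all nodes of $G$ know it. The orders are processed in increasing sequence, with the following invariant at the start of order $k$:

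> The pieces of order $k$ are public. If $k>1$, so are their relay sets, and the nodes of each relay set $U$ know a common $k$-certificate of $G[U]$.

Certificates are defined in Lemma B.2.

**Exchanges.** Suppose that each piece $S$ of order $k$ has a public family of at most $|S|/(2k)$ subsets, of total size at most $2|S|$. In an *exchange*, each node of $S$ announces to all of $S$ one identifier, or a blank, for each subset that contains it.

One exchange in all pieces of order $k$ takes $O(n/k)$ layers. For $k=1$ this is Lemma B.1. For $k>1$, the piece $S$ is $k$-inseparable in the certificate of its relay set $U$, and $|U|<2|S|$. Lemma B.3, with $q\le|S|/(2k)$ and $M\le2|S|$, serves $S$ in $O(|S|/k)$ layers. The pieces are served one after another on a public schedule, so overlaps cause no conflict. Lemma 3.2(a) bounds the total.

**Finding the children.** Run $\mathrm{Split}_{2k}(S)$ for all pieces $S$ of order $k$, one recursion depth at a time. The sets $W$ at the current depth are public, and by Lemma 3.2(b) they form admissible families for exchanges. For all of them together, construct the $2k$ successive scan forests of $G[W]$ from Lemma B.2.

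One forest is found as follows. Each node knows its own edges in the current graph, which is $G[W]$ minus the earlier forests. First build a spanning forest by Borůvka's method. Starting from singleton fragments, every node announces a neighbor in another fragment if it has one, and everyone merges fragments along the announced edges by a fixed rule. After $\lceil\log n\rceil$ exchanges the fragments are the components. Next, everyone orders each component by the same traversal of its spanning tree. In one more exchange, each node other than the first of its component announces its earliest neighbor. This gives the scan forest.

After $O(k\log n)$ exchanges, or $O(n\log n)$ layers, all nodes of $S$ know a $2k$-certificate of each $G[W]$. They therefore know its $2k$-blocks. The least node of each piece floods these blocks. By the weight bound in A.2, the lists have total length $O(n)$, so this takes $O(n)$ layers.

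The reported children and the next calls are now public. Each new relay set $W$ lies inside $S$, so its nodes know its certificate, as the invariant requires. All depths together take $O(n\log^2n)$ layers.

**Collecting the residual edges.** Each node of $S$ now knows its own edges in $R(S)$. Initially all nodes are unfinished. In each phase, every unfinished node with at most $32k$ unfinished neighbors in $R(S)$ lists them and declares itself finished. A phase takes $32k+1$ exchanges, with the family $\{S\}$.

By Lemma 3.2(c), at least half of the unfinished nodes finish in each phase. An edge is announced when its first end finishes. So all of $S$ learns $R(S)$ after $O(\log n)$ phases, or $O(n\log n)$ layers.

Summing over the at most $\log n$ orders proves the lemma. ∎

### A.4 Proof of Lemma 3.4

Relabeling $G$ by $\pi$ maps pieces to pieces and residual graphs to residual graphs. It preserves the strings $C(S)$ and the ranks, and it turns $\Lambda(S)$ into $\Lambda(S)\pi^{-1}$. This proves the first claim, and shows that automorphisms fix $\Sigma(G)$.

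Conversely, suppose that $\pi\Sigma(G)=\Sigma(G)$. For each piece $S$ there is a piece $S'$ on the node set $\pi S$ with $\Lambda(S')=\Lambda(S)\pi^{-1}$ and the same rank. Equal sizes and ranks give $C(S')=C(S)$. For $\lambda\in\Lambda(S)$ it follows that $\lambda R(S)=\lambda\pi^{-1}R(S')$, that is, $\pi R(S)=R(S')$. By Lemma 3.2(d), $\pi$ maps every edge of $G$ to an edge of $G$, so it is an automorphism. ∎

### A.5 Proof of Lemma 3.5

The least node of each piece acts as its *owner*. It computes $C(S)$ and $\Lambda(S)$ locally.

**Cosets.** For any $\lambda\in\Lambda(S)$ one has $\Lambda(S)=\lambda\,\mathrm{Aut}(R(S))$. By Lemma B.4, this set is described by $O(|S|\log n)$ identifiers. The pieces have total size at most $2n\log n$, so flooding all descriptions takes $O(n\log^2n)$ layers.

**Ranks, given exact equality tests.** There are comparator networks of depth $O(\log N)$ that sort $N$ inputs [19]. For all sizes $s$ in parallel, use one to sort the pieces of size $s$ by their strings. The wires carry only the public names of pieces. Two further levels compare neighbors in the sorted order and reveal ties. This determines the ranks.

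To compare two strings, find their longest common prefix by binary search, using $O(\log n)$ equality tests on prefixes of equal length. The owners then flood the next bit, if there is one. The whole computation has at most $D=O(\log^2n)$ steps, where $D$ depends only on $n$. In each step a piece takes part in at most one test.

**Implementing the tests.** Put $\beta=2Dn\log n/t$. For pieces of size $s$, use the field with $2^{L_s}$ elements, where
$$L_s=\lceil\beta s\rceil+\lceil\log K\rceil .$$
Identify the seeds with distinct field elements. A prefix has fewer than $s^2$ bits. Cutting it into $L_s$-bit coefficients gives a polynomial of degree below $s^2/L_s\le s/\beta$. The two owners flood the values of their polynomials at $\sigma$, and everyone declares the prefixes equal if the values agree. Equal prefixes always pass. Unequal prefixes pass for fewer than $s/\beta$ seeds.

Consider the tests made in the error-free execution. They depend on the labeled graph $G$ but not on the seed. A seed that answers all of them correctly reproduces that execution. The number of failing seeds is therefore less than
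$$D\sum_S\frac{|S|}{\beta}\le\frac{2Dn\log n}{\beta}=t .$$

In one step the owners flood $\sum_SL_{|S|}=O(\beta n\log n+n\log n)$ bits, since there are at most $2n$ pieces and $\log K=O(\log n)$. By Lemma B.1 this takes $O(\beta n+n)$ layers. The $D$ steps take $O(n\log^2n+n^2\log^5n/t)$ layers. ∎

## B Helpful lemmata

The first lemma is the standard flooding bound [20].

**Lemma B.1.** *In a connected graph, $M$ items of one message each can be delivered to all nodes in $n+M$ layers.*

*Proof.* In every layer, each node broadcasts an item that it knows and has not yet broadcast, if there is one. Fix an item $x$. The claim is that a node at distance $i$ from its origin has, by layer $i+j$, broadcast either $x$ or at least $j$ items.

Use induction on $i+j$, the case $j=0$ being trivial. By layer $i+j-1$ the node has broadcast $x$ or at least $j-1$ items. By then it also knows $x$ or at least $j$ items, either as the origin or through a neighbor closer to the origin. So it can meet the claim in the next layer. Taking $j=M$ finishes the proof. ∎

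Strings of polynomial length are flooded by cutting them into items of $O(\log n)$ bits, each tagged with its origin and position.

The next lemma is the scan-first certificate of Cheriyan, Kao and Thurimella [21], proved here in the form needed. To form a *scan forest* of a graph, order each component so that every node but the first has an earlier neighbor, and join each such node to its earliest neighbor.

**Lemma B.2.** *Let $F_i$ be a scan forest of $H_i$, and let $H_{i+1}=H_i-E(F_i)$. Then $H=F_1\cup\dots\cup F_k$ is a $k$-certificate of $H_1$, meaning that $H-Z$ and $H_1-Z$ have the same components whenever $|Z|<k$. In particular, $H$ and $H_1$ have the same $k$-blocks.*

*Proof.* Let $(A,B,Z)$ partition the nodes, with $|Z|<k$ and no $A$–$B$ edge in $H$. It suffices to show that $H_1$ has no such edge. The proof is by induction on $k$.

Suppose that $e$ is an $A$–$B$ edge of $H_1$. Its component is spanned by a tree of $F_1$, so that component meets $Z$. For $k=1$ this is a contradiction.

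Otherwise, let $z$ be the first node of $Z$ in the component. The nodes before $z$ are connected in $F_1$, so by symmetry assume that they all lie in $A$. Any neighbor of $z$ in $B$ then has $z$ as its earliest neighbor, since an earlier one would give an $A$–$B$ edge in $F_1$. Thus $H_2$ has no edge from $z$ to $B$.

It follows that $F_2\cup\dots\cup F_k$ has no edge between $A\cup\{z\}$ and $B$. By induction, with separator $Z\setminus\{z\}$, neither has $H_2$. But $e\notin F_1$, so $e$ lies in $H_2$, a contradiction. ∎

Vertex connectivity is known to govern broadcast throughput [22]. The next lemma gives a deterministic bound for inseparable sets. It uses the multicast theorem of linear network coding [23, 24]:

> In a finite acyclic directed multigraph with unit-capacity arcs, suppose that a source has maximum flow at least $M$ to each of $N$ sinks. Over any finite field with more than $N$ elements, there is a linear code, carrying one element per arc, by which every sink recovers $M$ elements held by the source.

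A *word* is an element of the field of size $2^{\lceil\log(n+1)\rceil}$. It can hold an identifier or a blank.

**Lemma B.3.** *Let $H$ be a subgraph of $G$ on a node set $U$, and let $S$ be $k$-inseparable in $H$. Each $u\in S$ holds $q_u\le q$ words, with $M$ words in total. If all nodes of $U$ know $H$, $S$ and the numbers $q_u$, then all nodes of $S$ can learn all words in*
$$T=q+\lceil(M+|U|)/k\rceil$$
*layers with $O(\log n)$-bit messages.*

*Proof.* Build an acyclic network with a source, vertices $(u,\ell)$ for $u\in U$ and $0\le\ell\le T$, and vertices $[u,\ell]$ for $\ell<T$. A *wide* arc means $M$ parallel arcs. The arcs are:

- $q_u$ arcs from the source to $(u,0)$, for $u\in S$;
- a wide arc from $(u,\ell)$ to $(u,\ell+1)$;
- one arc from $(u,\ell)$ to $[u,\ell]$;
- a wide arc from $[u,\ell]$ to $(u',\ell+1)$, for each $H$-neighbor $u'$ of $u$.

The sinks are $(r,T)$ for $r\in S$.

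Consider a cut between the source and $(r,T)$. The claim is that it has capacity at least $M$, so assume that it cuts no wide arc. Let $A_\ell$ be the set of $u$ with $(u,\ell)$ on the source side. Then $A_0\subseteq\dots\subseteq A_T$ and $r\notin A_T$. Let $B_\ell$ be the set of nodes of $A_\ell$ that have an $H$-neighbor outside $A_{\ell+1}$. For each $u\in B_\ell$ the arc into $[u,\ell]$ is cut. The capacity is therefore at least
$$\sum_{u\in S\setminus A_0}q_u+\sum_{\ell<T}|B_\ell|.\tag{2}$$

If $S\cap A_\ell\subseteq B_\ell$ for at least $q$ values of $\ell$, the second sum is at least $q|S\cap A_0|$, and (2) is at least $M$.

Otherwise, $A_\ell\setminus B_\ell$ contains a node of $S$ for at least $T-q$ values of $\ell$. For each of them, the set $B_\ell\cup(A_{\ell+1}\setminus A_\ell)$ separates that node from $r$ and contains neither. It thus has at least $k$ elements. The sets $A_{\ell+1}\setminus A_\ell$ are disjoint, so
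$$\sum_\ell|B_\ell|\ge k(T-q)-|U|\ge M.$$

The multicast theorem now gives a code, and all nodes of $U$ select the same one. The source has exactly $M$ outgoing arcs, so their contents are an invertible linear function of its input. One may therefore take these contents to be the given words. Each $[u,\ell]$ has a single incoming arc. In layer $\ell+1$, node $u$ broadcasts the element on that arc together with its identifier, and its $H$-neighbors carry out the remaining operations of the code. ∎

The last lemma combines two familiar facts. Automorphism groups of graphs are 2-closed in Wielandt's sense, and a few random elements of a permutation group generate a subgroup with the same orbits (compare [25]).

**Lemma B.4.** *The automorphism group $\Gamma$ of a graph on $s\ge2$ given nodes is determined by a list of $O(\log s)$ permutations.*

*Proof.* Let $\Gamma$ act on unordered pairs of nodes. The edge set is a union of orbits. Hence $\Gamma$ consists of exactly those permutations that map each of its orbits to itself. It suffices to find $O(\log s)$ elements that generate a subgroup with the same orbits.

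For a subgroup $\Delta\le\Gamma$, let $e$ be the number of $\Delta$-orbits minus the number of $\Gamma$-orbits. Within each $\Gamma$-orbit, set aside one largest $\Delta$-orbit. Each of the $e$ remaining $\Delta$-orbits fills at most half of its $\Gamma$-orbit. Choose one representative in each.

A uniform element of $\Gamma$ moves a given representative out of its $\Delta$-orbit with probability at least $1/2$. So some element does this for at least $e/2$ representatives. Adjoining it to $\Delta$ merges each of those orbits with another, which lowers $e$ by at least $e/4$. The trivial subgroup has $e<s^2$, so $O(\log s)$ such steps reach $e=0$. ∎
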